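# Uniqueness and Sparsity of All ℓ₁ Regularized Solutions in Neural Feature Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosset, Swirszcz, Srebro and Zhu showed that an ℓ₁ regularized problem with $n$ observations and infinitely many features has *some* optimal solution supported on at most $n+1$ features. We obtain a conclusion about *all* optimal solutions when the features are neurons with biases, for a class of activations that includes erf and GELU. Our contributions are: a. For all large $n$ and almost every design, all optimal solutions lie on a common set of at most $n$ neurons, up to reflection, and the fitted values determine the predictor; b. The exceptional set of designs is the same for all labels, convex losses and binding budgets, so the result covers classification and the whole solution path; c. For every $n$, an explicit general position condition makes every solution finitely supported; and d. The bound $n$ is attained.

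## 1 Introduction

Consider a sample $(x_i,y_i)_{i=1}^n$ with design $X=(x_1,\dots,x_n)\in(\mathbb R^p)^n$, and features $\phi_\omega$ indexed by a set $\Omega$. A signed measure $\mu$ on $\Omega$ defines the predictor $f_\mu=\int\phi_\omega\,d\mu(\omega)$. The ℓ₁ regularized problem is

$$\min_\mu\ \sum_i L(y_i,f_\mu(x_i))\quad\text{s.t.}\quad\|\mu\|\le C, \tag{1}$$

where $L$ is real valued and convex in its second argument, and $\|\mu\|$ is the total variation norm. Theorem 1 of Rosset et al. (2007) says that if (1) has a solution, then it has one with at most $n+1$ atoms. The best general bound is $n$. It goes back to Zuhovickii and to Fisher and Jerome (1975); see Boyer et al. (2019) for its history and its general form.

These theorems allow other optimal solutions, which may be diffuse and may predict differently away from the sample. With finitely many features much more is known (Tibshirani 2013):

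> For almost every feature matrix, the Lasso solution is unique and has at most $n$ non-zero coefficients, whatever the response and the positive penalty level.

That result rests on general position of the feature columns. In an infinitely wide network (Bach 2017) there is a continuum of columns, and only the $np$ coordinates of the design can be perturbed.

Known uniqueness results for a continuum of features typically assume a separated signal or a non-degenerate dual certificate (Candès and Fernandez-Granda 2014, Duval and Peyré 2015). For ReLU features every solution is finitely supported (de Dios and Bruna 2020, Del Grande et al. 2026). There the support bound counts the cells of a hyperplane arrangement, and Del Grande et al. obtain uniqueness under an additional linear independence hypothesis. The closest result we know is that of Wang (2026a): the maximum likelihood Gaussian location mixture is unique for almost every data set. It concerns one fixed objective, and its proof uses a first order differential equation special to the Gaussian kernel.

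This leaves two questions for networks with smooth activations:

1. Does a typical design force every optimal solution to be sparse, and the predictor to be unique?
2. Can this hold for all labels and budgets at once? A statement about almost all labels would not cover $y_i\in\{\pm1\}$.

Section 2 describes our feature spaces, and Section 3 answers both questions positively for them when $n$ is large. Section 4 draws a consequence for the solution path. Section 5 shows that the bound $n$ is sharp and that some hypothesis on the activation is necessary. The main proofs are in Appendix A.

Throughout, $d=p+1$, $z=(1,x)$ and $z_i=(1,x_i)$. For $\omega=(b,w)\in\mathbb R\times\mathbb R^p$ we call $w$ the *slope* of $\omega$. We write $f(X)=(f(x_i))_i$. The standard normal density is $\gamma$, and $\Psi(t)=\int_0^t\gamma$.

**Remark.** Rosset et al. use positive measures on a sign-doubled index set. We use the equivalent formulation with signed measures.

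## 2 ℓ₁ regularization in neural feature spaces

Fix $R>0$ and let

$$\Omega=\{\omega\in\mathbb R^d:|\omega|\le R\},\qquad \phi_\omega(x)=\sigma(\langle z,\omega\rangle).$$

Let $\mathcal E$ be the field generated over $\mathbb R$ by the functions $t$, $\gamma(t)$, $e^t$ and $\log(1+e^t)$. It is closed under differentiation.

**Definition 1.** The activation $\sigma$ is *admissible* if:

* **(A1)** $\sigma(t)=h(t)+\kappa t$ with $\kappa\in\mathbb R$ and $h=A\Psi+B$. Here $A$ is a non-zero even or odd polynomial, and $B\in\mathcal E$ is analytic on $\mathbb R$ with the same parity as $A\Psi$.
* **(A2)** Either $\sigma'$ has no zero, or it has exactly one zero $t_*$, and $|\sigma(-t_*)|>|\sigma(t_*)|$.

Examples are the erf sigmoid $\Psi$, the Gaussian smoothing $t\Psi+\gamma+t/2$ of the ReLU, and $\tanh+\varepsilon\Psi$ for every $\varepsilon>0$. All of these have $\sigma'>0$.

The GELU $t(\Psi(t)+\frac12)$ of Hendrycks and Gimpel (2016) is also admissible. Its derivative tends to $0$ and $1$ at $-\infty$ and $+\infty$, equals $\frac12$ at $0$, and satisfies $\sigma''=(2-t^2)\gamma$. So $\sigma'$ has a single zero $t_*$, which is negative, and (A2) follows.

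Since $\Omega$ is compact, (1) has a solution. We call $C>0$ *binding* if the optimal value exceeds the infimum of the loss over all measures. Some such condition is needed: to an optimal measure with slack in the constraint, one can add any small measure whose predictor vanishes on $X$.

For $a\in\mathbb R^n$ put $\eta_a(\omega)=\sum_i a_i\phi_\omega(x_i)$. We call $a$ a *certificate* if $\max_\Omega|\eta_a|=1$. Its *contact set* is $E_a=\{\omega\in\Omega:|\eta_a(\omega)|=1\}$. The following fact is standard.

**Lemma 1.** *If $C$ is binding, all solutions of (1) are supported on the contact set of one certificate. The same holds for all measures of least norm with a prescribed non-zero vector of fitted values.*

*Proof.* Let $K_C=\{f_\mu(X):\|\mu\|\le C\}$, and let $\hat u$ minimize $G(u)=\sum_iL(y_i,u_i)$ on $K_C$. There is a subgradient $-a$ of $G$ at $\hat u$ such that $\hat u$ maximizes $\langle a,\cdot\rangle$ on $K_C$. Any other minimizer $u$ satisfies
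$$0=G(u)-G(\hat u)\ge\langle a,\hat u-u\rangle\ge0.$$
So every solution maximizes $\int\eta_a\,d\mu$ subject to $\|\mu\|\le C$. If $\eta_a\equiv0$, the subgradient inequality shows that $C$ is not binding. Otherwise we rescale $a$ to a certificate, and every maximizer is supported on $E_a$.

For the second claim, let $C$ be the least norm. The fitted vector lies on the relative boundary of $K_C$, and a supporting functional supplies $a$. ∎

## 3 Uniqueness and sparsity of ℓ₁ regularized solutions

We first state the main result and reduce it to a property of contact sets. We then give a weaker conclusion that holds for every sample size.

### 3.1 Sparsity result

**Theorem 1.** *Let $\sigma$ be admissible. There is $n_0=n_0(p,\sigma)$ such that, for every $n\ge n_0$ and $R>0$, there is a closed Lebesgue-null set $\mathcal N\subset(\mathbb R^p)^n$ with the following property. If $X\notin\mathcal N$, then for all labels, all convex losses and all binding $C$:*

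1. *There are $\omega_1,\dots,\omega_k\in\Omega$, with $k\le n$, such that every optimal solution of (1) is supported on $\{\pm\omega_1,\dots,\pm\omega_k\}$.*
2. *Optimal solutions with the same fitted values define the same predictor on all of $\mathbb R^p$. In particular, the optimal predictor is unique if the loss is strictly convex.*

*Both conclusions also hold for the measures of least norm with any prescribed fitted values.*

If $\sigma$ is odd, then $\phi_{-\omega}=-\phi_\omega$, so each pair $\pm\omega_j$ is a single feature and every solution uses at most $n$ features. For GELU, $\phi_\omega$ and $\phi_{-\omega}$ differ by an affine function, and the theorem counts them as one neuron. A solution of the penalized version of (1) has least norm for its fitted values, so the last sentence of the theorem applies to it.

The labels and the loss enter only through the certificate. It is therefore enough to control all certificates at once.

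**Theorem 2.** *For admissible $\sigma$ there are $n_0$ and sets $\mathcal N$, as in Theorem 1, such that the following holds for $X\notin\mathcal N$. Every certificate $a$ has a finite contact set, and every signed measure $\nu$ on $E_a$ satisfies*

$$f_\nu(X)=0\ \Longrightarrow\ f_\nu\equiv0\ \text{ on }\mathbb R^p. \tag{2}$$

Theorem 2 is proved in Appendix A, as is the following independence property.

**Proposition 1.** *If $\ell_1,\dots,\ell_m$ are non-constant affine functions on $\mathbb R^q$, pairwise distinct up to sign, then no non-trivial linear combination of the functions $h\circ\ell_j$ is affine.*

We also note that

$$\text{a contact point with zero slope equals }(\pm R,0). \tag{3}$$

Indeed, $\eta_a(b,0)=\sigma(b)\sum_ia_i$. So at a contact point $b$ maximizes $|\sigma|$ on $[-R,R]$, and (A2) excludes an interior maximizer.

*Proof (of Theorem 1).* The case of zero prescribed values is trivial. Otherwise take $a$ from Lemma 1. Applying (2) to the difference of two solutions with the same fitted values gives the second conclusion.

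For the first, choose one point of $E_a$ from each pair $\pm\omega$ that meets $E_a$. By (3), at most one chosen point has zero slope, and its feature is a non-zero constant. By Proposition 1, the chosen features are linearly independent functions. By (2), their columns $\phi_\omega(X)\in\mathbb R^n$ are linearly independent. Hence there are at most $n$ of them. ∎

### 3.2 An explicit condition for finite support

Say that $X$ is in *general position* if any $d$ or fewer of the $z_i$ are linearly independent, and no $d+1$ of the $x_i$ lie on a union of two parallel hyperplanes. A pair of parallel hyperplanes has only $d$ parameters, so this fails only on a semialgebraic null set.

**Theorem 3.** *Let $\sigma$ be admissible, let $n\ge1$, and let $X$ be in general position. Then every contact set is finite. Consequently every solution of (1) with binding $C$ is finitely supported.*

The proof is in Appendix A.

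## 4 Continuity of the solution path

Because $\mathcal N$ does not depend on the labels or the budget, there are no exceptional points at which the predictor can jump.

**Corollary 1.** *In the setting of Theorem 1, let $X\notin\mathcal N$ and let the loss be quadratic. The predictor of a least-norm optimal solution of (1) is well defined for all $y\in\mathbb R^n$ and $C\ge0$. It is continuous in $(y,C)$, uniformly on compact subsets of $\mathbb R^p$.*

*Proof.* The fitted vector is the projection of $y$ onto $CK_1$, which is continuous in $(y,C)$. The least norm $N(u)$ of a measure with fitted vector $u$ is a norm on the span of $K_1$, so it is continuous.

Let $u_k\to u$, and let $\mu_k$ be least-norm measures for $u_k$. Every weak-* limit point has fitted vector $u$ and norm at most $N(u)$. By Theorem 1 all limit points have the same predictor, so $f_{\mu_k}$ converges to it pointwise. Equicontinuity makes the convergence locally uniform. ∎

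## 5 Examples: sharpness and the role of the activation

**Proposition 2.** *Let $p=1$, $\sigma=\Psi$, $n$ odd, $x_1<\dots<x_n$ and $y_i=(-1)^{i+1}$. For all large $R$, every least-norm interpolant uses at least $n$ pairs $\pm\omega$.*

*Proof.* Let $\mathcal D\subset[-\frac12,\frac12]^n$ be the closure of $\{\phi_\omega(X):\omega\in\mathbb R^2\}$. It is symmetric and consists of monotone vectors. It contains the constant vector $\frac12$ and the $n-1$ steps from $-\frac12$ to $\frac12$. These form a basis in which all $n$ coefficients of $y$ are $\pm2$. Approximating this basis by feature columns shows that the least norm is at most $2n+o(1)$ as $R\to\infty$.

For non-decreasing $u\in\mathcal D$,
$$\langle y,u\rangle=u_n-\sum_k(u_{2k}-u_{2k-1})\le\tfrac12.$$
Equality forces $u_n=\frac12$ and $u_{2k}=u_{2k-1}$. If two coordinates of $u$ were in $(-\frac12,\frac12)$, the approximating parameters would be bounded, contradicting $u_n=\frac12$. So equality makes $u$ a basis vector up to sign. The non-increasing case is symmetric.

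Suppose $n-1$ pairs sufficed along a sequence $R\to\infty$. In the limit, $y=\sum_{j<n}c_ju^j$ with $u^j\in\mathcal D$, $c_j\ge0$ and $\sum c_j\le2n$. Since $\langle y,y\rangle=n$, each $u^j$ with $c_j>0$ gives equality above. Then $y$ is a combination of $n-1$ basis vectors, a contradiction. ∎

Analyticity of $\sigma$ alone does not give Theorem 1. Take $\sigma=\sin$ and $R>\pi/2$. Since $|f_\mu(x_1)|\le\|\mu\|$, every probability measure on the disc $\{\omega\in\Omega:\langle z_1,\omega\rangle=\pi/2\}$ has least norm for its fitted values. So every design admits non-atomic solutions.

## 6 Discussion

For admissible activations, the existence theorem of Rosset et al. becomes a statement about every solution, with the sharp bound $n$ and with the uniformity in the labels familiar from the finite Lasso. Nothing is assumed about how the labels were generated.

Two limitations remain. The threshold $n_0$ given by the proof is very large, and we have not estimated it; below it we prove only Theorem 3. Also, the proof needs the term $A\Psi$ in (A1). It covers $\tanh+\varepsilon\Psi$ for each $\varepsilon>0$, but not $\tanh$ itself.

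## A Proofs of transcendence and genericity results

We first construct derivations that violate the chain rule for $h$ in a prescribed way. We use them to prove Proposition 1 and Theorem 3. We then treat certificates with many non-zero entries, and finally prove Theorem 2.

"Definable" will mean definable in the Pfaffian closure of $\mathbb R_{\rm an}$. This structure is o-minimal (Speissegger 1999) and has analytic cell decomposition (Lion and Speissegger 2000). It defines $\exp$ and $\Psi$, and hence every admissible $\sigma$. We use the following standard consequences (van den Dries 1998).

* **(O1)** A definable set with empty interior has null closure. Dimension does not increase under projection, and is at most the dimension of the base plus the largest dimension of a fibre.
* **(O2)** A definable family of non-empty sets, indexed by a set with non-empty interior, has an analytic selection on some connected open set. Finitely many given definable conditions on the selection can be assumed to have constant truth value there.
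* **(O3)** An infinite definable set contains a non-constant analytic arc.
* **(O4)** The finite members of a definable family have bounded cardinality.

We also use two classical theorems. Ostrowski's theorem (1946) concerns meromorphic functions whose derivatives lie in a differential field $\mathcal K\supset\mathbb C$ of meromorphic functions. If they are algebraically dependent over $\mathcal K$, then some non-trivial linear combination of them with constant coefficients lies in $\mathcal K$. Liouville's theorem says that $\Psi$ is not elementary (see Rosenlicht 1972).

### A.1 Derivations

Let $V\subset\mathbb R^q$ be open and connected, and let $F$ be the fraction field of the real analytic functions on $V$. A *derivation* is an $\mathbb R$-linear map $D:F\to F$ obeying the product rule. Derivations form an $F$-vector space, and their values on algebraically independent elements can be prescribed freely. For analytic $t$ put

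$$\Delta_D(t)=D[h(t)]-h'(t)Dt=D[\sigma(t)]-\sigma'(t)Dt .$$

This is $F$-linear in $D$, vanishes for constant $t$, and has the same parity in $t$ as $h$.

The next lemma is of Ax–Schanuel type. Its proof adapts the method of Ax (1971), with the Lie algebra viewpoint of Blázquez-Sanz et al. (2021).

**Lemma 2.** *Let $\tau_1,\dots,\tau_N$ be non-constant analytic functions on $V$, pairwise distinct up to sign, and let $\theta\in F^N$. There is a derivation $D$ that kills the coordinate functions, satisfies $\Delta_D(\tau_k)=\theta_k$ for all $k$, and satisfies*

$$D[h'(t)]-h''(t)Dt=\frac{A'(t)}{A(t)}\Delta_D(t)\qquad(t=\pm\tau_k). \tag{4}$$

*Proof.* For a derivation $D$ define

$$\alpha_k=\frac{D\gamma(\tau_k)}{\gamma(\tau_k)}+\tau_kD\tau_k,\qquad \beta_k=D\Psi(\tau_k)-\gamma(\tau_k)D\tau_k-\Psi(\tau_k)\alpha_k .$$

Let $\rho$ list the quantities $e^{-g}D(e^g)-Dg$ for $g=\tau_k$ and $g=\log(1+e^{\tau_k})$. The map $\lambda(D)=(\rho,\alpha,\beta)\in F^{4N}$ is $F$-linear, and it vanishes on the partial derivatives $\partial_l$. Let $\mathfrak m$ be its image. Expanding a commutator gives

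$$\lambda([D,\tilde D])=D\lambda(\tilde D)-\tilde D\lambda(D)+(0,0,\tilde\alpha\beta-\alpha\tilde\beta), \tag{5}$$

with products taken coordinatewise.

Taking $D=\partial_l$ shows that $\mathfrak m$ is stable under partial differentiation. The derivatives of the vectors in its reduced echelon basis lie in $\mathfrak m$ and vanish at all pivots, so they are zero. Thus $\mathfrak m$ has a basis of real vectors. For two such vectors the first two terms on the right of (5) vanish. By bilinearity,

$$(\rho,\alpha,\beta),\ (\tilde\rho,\tilde\alpha,\tilde\beta)\in\mathfrak m\ \Longrightarrow\ \tilde\alpha\beta-\alpha\tilde\beta\in\mathfrak n:=\{b:(0,0,b)\in\mathfrak m\}. \tag{6}$$

We claim that $\mathfrak n=F^N$. Put $k$ and $l$ in the same group if $\tau_k^2-\tau_l^2$ is constant. Within a group, $\alpha_k=\alpha_l$ for every $D$. For $k,l$ in different groups, some $D$ has $\alpha_k\ne\alpha_l$, because the non-constant function $g=(\tau_l^2-\tau_k^2)/2$ is algebraically independent of $e^g$. By (6), $\mathfrak n$ is stable under multiplication by every $\alpha(D)$. It is therefore stable under the coordinate projection onto each group $G$, and it suffices to show that this projection maps $\mathfrak n$ onto $F^G$.

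Fix $k\in G$ and put $s=\tau_k^2$. Locally, $\tau_l=\pm\sqrt{s+c_l}$ for $l\in G$, with distinct real $c_l$, and $s$ takes all values in an interval. As functions of $s$, the $\Psi(\sqrt{s+c_l})$ have derivatives in
$$\mathcal K=\mathbb C\big(s,\ e^{-s/2},\ \sqrt{s+c_l}:l\in G\big).$$
Suppose they are algebraically dependent over $\mathcal K$. By Ostrowski's theorem, $\sum_l b_l\Psi(\sqrt{s+c_l})\in\mathcal K$ for some constants with $b_{l_0}\ne0$. Analytic continuation around $-c_{l_0}$ preserves $\mathcal K$ and changes the sign of the $l_0$ term only, since $\Psi$ is odd and entire. Subtracting gives $\Psi(\sqrt{s+c_{l_0}})\in\mathcal K$, contrary to Liouville's theorem.

So $s$, $\gamma(\tau_k)$ and the $\Psi(\tau_l)$, $l\in G$, are algebraically independent over $\mathbb R$. We can thus choose $D$ with $\alpha=1$ on $G$, and $\tilde D$ with $\tilde\alpha=0$ and $\tilde\beta$ arbitrary on $G$. Now (6) proves the claim.

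Choose $D$ with $\rho=0$, $\alpha=0$ and $\beta_k=\theta_k/A(\tau_k)$. Subtracting an $F$-linear combination of the $\partial_l$ makes $D$ kill the coordinates. Since $\rho=\alpha=0$, the chain rule $D[g(\tau_k)]=g'(\tau_k)D\tau_k$ holds for all $g\in\mathcal E$. The assertions for $\tau_k$ now follow from $h=A\Psi+B$ and $h'=A'\Psi+A\gamma+B'$. Those for $-\tau_k$ follow by parity. ∎

*Proof (of Proposition 1).* Suppose $\sum_jc_jh(\ell_j)$ is affine. Apply Lemma 2 with $V=\mathbb R^q$ and $\tau_j=\ell_j$. The derivation kills all affine functions, so $\sum_jc_j\theta_j=0$ for every $\theta$. Hence $c=0$. ∎

**Lemma 3.** *Let a design $X$, a certificate $a$ for it, and a point $\omega\in E_a$ depend analytically on a point of $V$. Assume that $\omega$ stays in the open ball or stays on the sphere, and put $t_i=\langle z_i,\omega\rangle$. Every derivation with $DX=0$ satisfies*

$$\sum_i(Da_i)\,\sigma(t_i)+\sum_ia_i\Delta_D(t_i)=0. \tag{7}$$

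*Proof.* Applying $D$ to $\sum_ia_i\sigma(t_i)=\pm1$ gives (7) with the additional term $\langle\nabla\eta_a(\omega),D\omega\rangle$. In the open ball the gradient is zero. On the sphere it is an $F$-multiple of $\omega$, and $2\langle\omega,D\omega\rangle=D(R^2)=0$. ∎

### A.2 Finite contact sets

Wang (2026b) and Améndola and Rodriguez (2026) combined analytic arcs with transcendence to prove that Gaussian mixtures have finitely many modes. We begin in the same way.

*Proof (of Theorem 3).* Let $I=\{i:a_i\ne0\}$, and suppose $E_a$ is infinite. By (O3) it contains a non-constant analytic arc, lying in the open ball or on the sphere. Along the arc, sort the non-constant $t_i$, $i\in I$, into classes by equality up to sign. Within a class $Q$ with representative $\tau$, the parity of $h$ gives signs $s_i$ with $h(t_i)=s_ih(\tau)$. Here $X$ and $a$ are constant, so Lemmas 2 and 3 give $\sum_{i\in Q}a_is_i=0$.

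The relations $t_i=\pm t_{i'}$ and $t_i=\text{const}$ persist on the affine hull $P$ of the arc. Hence $\eta_a$ is affine on $P$. It attains the same extreme value at two points of the Euclidean ball $P\cap\Omega$, so it is constant on $P$.

Take a line $\omega_0+u\omega_1$ in $P$, with $\omega_1\neq0$ and $\omega_0$ interior to $\Omega$. Write $\langle z_i,\omega_0+u\omega_1\rangle=p_i+q_iu$. For small $u$ the point is an interior extremum of $\eta_a$. By analyticity,

$$\sum_{i\in I}a_i\,\sigma'(p_i+q_iu)\,z_i=0\qquad\text{for all }u. \tag{8}$$

Suppose $q_i\ne0$ for some $i\in I$. Integrating (8) shows that $\sum_{q_i\ne0}(a_i/q_i)\,h(p_i+q_iu)\,z_i$ is affine in $u$. Take a class of these affine functions $p_i+q_iu$ under equality up to sign. By Proposition 1, the $z_i$ in that class are linearly dependent, so there are at least $d+1$ of them. On the class $|q_i|$ is constant, so general position forces $\omega_1$ to have zero slope. Then the $q_i$ are equal, the $p_i$ agree on the class, and $\omega_0$ has zero slope as well. This contradicts (3).

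So $z_i\perp\omega_1$ for all $i\in I$. By general position $|I|<d$, and these $z_i$ are independent. Now (8) gives $\sigma'(p_i)=0$ for all $i\in I$. By (A2), each $p_i$ equals $t_*$, and $|\eta_a(-\omega_0)|>|\eta_a(\omega_0)|=1$. This is impossible. ∎

### A.3 Certificates with large support

**Proposition 3.** *There is $n_1=n_1(p)$ such that, for $n\ge n_1$ and $X$ outside a definable null set, (2) holds for every certificate whose entries are all non-zero.*

The idea is as follows. A persistent failure of (2) forces every non-constant pre-activation to coincide with another one, up to sign. These coincidences make the neurons so rigid that Lemma 2 produces too many independent perturbations of their weights.

*Proof.* We consider only designs in general position, so contact sets are finite. The kernel of a matrix with $n$ rows is spanned by vectors with at most $n+1$ non-zero entries. So if (2) fails, it fails for some $\nu$ with at most $n+1$ atoms, and the set of bad designs is definable. By (O1) it is enough to show that this set has empty interior. Suppose otherwise. Below, "$n$ large" depends only on $p$.

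**Step 1: an analytic family.** By (O2), on some connected open set $V$ of designs we can choose $a$ and the atoms and weights of $\nu$ analytically. We may assume that lying on the sphere, having zero slope, and being antipodal to another given atom each hold everywhere or nowhere on $V$. Merge antipodal atoms using the parity of $h$, and drop the terms whose coefficients vanish identically. This gives

$$f_\nu(x)=\sum_{j=1}^mc_j\,h(\langle z,\omega_j\rangle)+\langle z,v\rangle,\qquad m\le n+1.$$

Here each $c_j$ is non-zero in $F$. At every point of $V$, the $\omega_j$ have non-zero slopes and are distinct up to sign. Also $m\ge1$, because an affine function vanishing on $X$ is zero.

Put $t_{ij}=\langle z_i,\omega_j\rangle\in F$, and regard these as the entries of an array with $n$ rows and $m$ columns. Sort the non-constant entries into *classes* by equality up to sign.

Multiply (7) for each atom of $\nu$ by the weight of that atom, and sum. The terms containing $Da_i$ cancel because $f_\nu(X)=0$. Atoms with zero slope are constant by (3), so they contribute nothing to the second sum. Hence $\sum_{i,j}a_ic_j\Delta_D(t_{ij})=0$ whenever $DX=0$. By Lemma 2, $\Delta_D$ can be non-zero on just one class. Since $a_ic_j\neq0$,

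$$\text{every class has at least two entries.} \tag{9}$$

Next we use an envelope argument, as in Wang (2026a, Lemma 2). Fix $X^0\in V$ and a contact point $\omega$ of $a(X^0)$. The function $X\mapsto\sum_ia_i(X)\phi_\omega(x_i)$ has an extremum at $X^0$. So at $X^0$,
$$\sum_i(\nabla_{x_k}a_i)\,\phi_\omega(x_i)+a_k\nabla\phi_\omega(x_k)=0.$$
Integrating against $\nu$ gives $a_k\nabla f_\nu(x_k)=0$, and hence $\nabla f_\nu(x_k)=0$.

Let $\Gamma_i:F^{m+d}\to F^d$ be the linear map sending $(c',v')$ to the value and gradient at $x_i$ of $\sum_jc'_jh(\langle z,\omega_j\rangle)+\langle z,v'\rangle$. We have shown that

$$\Gamma_i(c,v)=0\qquad\text{for all }i. \tag{10}$$

**Step 2: coincidences within a few columns.** For every set $J$ of columns there is a set $S(J)$ of at most $d|J|$ rows with this property: on some level set of $X\mapsto(\omega_j)_{j\in J}$, the tuple $(x_i)_{i\notin S(J)}$ takes all values in a non-empty open set.

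To see this, apply the constant rank theorem at a point of maximal rank. The level set is locally a graph over all but at most $d|J|$ of the coordinates. Let $S(J)$ be the rows of the omitted coordinates.

On this level set the $\omega_j$, $j\in J$, are fixed, have non-zero slopes and are distinct up to sign. Therefore

$$\text{the entries }(i,j)\text{ with }i\notin S(J),\ j\in J\text{ are non-constant and lie in distinct classes.} \tag{11}$$

With $|J|=1$, this shows that a column has at most $d$ constant entries, and at most $d+1$ entries in any one class. With $|J|=2$, it shows that at most $4d$ classes meet both of two given columns.

Also by (11), at least $n-2d$ entries of column $j$ belong to classes that meet that column only once. By (9), each has a partner in another column, and each other column serves at most $4d$ of them. So for $n\ge10d$:

> **(M)** For each $j$ there are at least $n/(5d)$ distinct columns $j'$, matched to distinct rows $i$, such that the class of $(i,j)$ meets column $j'$.

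In particular, $m\ge n/(5d)$.

**Step 3: a few columns control all columns.** Put $\varepsilon=1/(50d)$. Call rows $i,i'$, possibly equal, *linked* if more than $\sqrt n$ classes contain two distinct entries $(i,j)$ and $(i',j')$. For large $n$ there is a set $J$ of columns such that:

* (a) $d|J|\le\varepsilon n$;
* (b) if $DX=0$ and $D\omega_j=0$ for all $j\in J$, then $D\omega_j=0$ for all $j$;
* (c) no rows outside $S(J)$ are linked, to each other or to themselves.

Include each column in $J$ independently with probability $\pi=\varepsilon/(2d)$. Then (a) holds with probability tending to one.

By (M), a binomial tail bound and a union bound, with probability tending to one $J$ contains at least $d$ of the matched columns of every $j$. A derivation as in (b) then satisfies $\langle z_i,D\omega_j\rangle=Dt_{ij}=0$ for $d$ distinct rows $i$. These $z_i$ are independent over $F$, so (b) holds.

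For linked rows $i,i'$, choose a pair of entries from each class in the definition, and record its set of columns $\{j,j'\}$. A column belongs to at most two of these sets, so at least $\sqrt n/3$ of them are pairwise disjoint. The probability that none lies in $J$ is at most $e^{-\pi^2\sqrt n/3}$. If one lies in $J$, then (11) puts $i$ or $i'$ in $S(J)$. A union bound over the pairs of rows gives (c).

**Step 4: most rows have a private class.** We claim that for large $n$ there is a set $S$ of at most $3\varepsilon n$ rows with this property: for each $i\notin S$, some class $Q_i$ has exactly one entry outside the rows of $S$, and that entry $(i,j_i)$ is in row $i$.

Let $\ell(Q)$ be the number of columns met by the class $Q$. By Step 2, $\sum_Q\ell(Q)(\ell(Q)-1)\le4dm^2$. Put $\ell_0=\lceil16d(d+1)/\varepsilon\rceil$, and call $Q$ *small* if $\ell(Q)\le\ell_0$. A small class has at most $M=(d+1)\ell_0$ entries. The number of entries outside small classes, constant entries included, is at most
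$$4d(d+1)m^2/\ell_0+dm.$$
Call a row *poor* if fewer than $m/2$ of its entries lie in small classes. There are at most $\varepsilon m/2+2d\le\varepsilon n$ poor rows.

Let $i\notin S(J)$ be a row that is not poor. By (c), at least $m/(2M)-\sqrt n$ small classes meet it exactly once. For each such class $Q$, let $W(Q)$ be the set of rows outside $S(J)\cup\{i\}$ that meet $Q$. These sets have size at most $M$, and by (c) each row belongs to at most $\sqrt n$ of them. A greedy choice gives at least
$$\frac{m/(2M)-\sqrt n}{M\sqrt n+1}\ge\delta\sqrt n$$
classes with pairwise disjoint sets $W(Q)$, where $\delta=\delta(p)>0$.

Form $S_1$ by including each row independently with probability $\varepsilon/2$. The probability that none of these sets lies in $S_1$ is at most $\exp(-(\varepsilon/2)^M\delta\sqrt n)$. So for large $n$, some $S_1$ of size at most $\varepsilon n$ works for all such $i$. Take $S$ to be the union of $S(J)$, $S_1$ and the poor rows.

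**Step 5: counting dimensions.** For $i\notin S$, Lemma 2 gives a derivation $D_i$ with $D_iX=0$, with $\Delta_{D_i}(t_{ij_i})=1$, and with $\Delta_{D_i}=0$ on all classes other than $Q_i$. It satisfies (4) on every class. For $\theta\in F^{S^c}$ put $D_\theta=\sum_i\theta_iD_i$, and let
$$\Theta=\{\theta:\ D_\theta\omega_j=0\text{ for all }j\in J\}.$$
By (a), $\dim_F\Theta\ge n-4\varepsilon n$.

For $\theta\in\Theta$, (b) shows that $D_\theta$ kills all $\omega_j$ and all $t_{ij}$. Apply $D_\theta$ to (10) for a row $i\notin S$. The only entry of this row that lies in one of the private classes is $(i,j_i)$. Writing $w_j$ for the slope of $\omega_j$ and using (4), we get

$$\Gamma_i(D_\theta c,D_\theta v)=-c_{j_i}\theta_i\Big(1,\ \frac{A'(t_{ij_i})}{A(t_{ij_i})}\,w_{j_i}\Big).$$

So the $F$-linear map $\theta\mapsto(D_\theta c,D_\theta v)$ is injective on $\Theta$. Since $m\le n+1$, its image $U\subset F^{m+d}$ satisfies

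$$\operatorname{codim}U\le4\varepsilon n+d+1,\qquad\dim\Gamma_i(U)\le1\quad(i\notin S). \tag{12}$$

Let $r=\lfloor n/(10d)\rfloor$. Choose a set $J'$ of $2r\le m$ columns, and a set $T$ of $r$ rows outside $S\cup S(J')$. This is possible because $|S|+|S(J')|\le3\varepsilon n+n/5$. We claim that $(\Gamma_i)_{i\in T}$ is injective on the coordinate subspace $F^{J'}$.

On the level set from Step 2, the $2r$ functions $x\mapsto h(\langle z,\omega_j\rangle)$, $j\in J'$, are fixed. They are linearly independent by Proposition 1. Two independent analytic functions have independent value–gradient vectors at some point, since otherwise their ratio would be locally constant. So requiring the value and gradient to vanish at a suitable point lowers the dimension of a space of such functions by at least two, or down to zero. After $r$ points only the zero function remains.

Hence some $2r\times2r$ minor of the value–gradient matrix is a non-zero analytic function of these $r$ points. It cannot vanish on the open set covered by $(x_i)_{i\in T}$. The corresponding minor of $(\Gamma_i)_{i\in T}$ is thus non-zero in $F$, which proves the claim.

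The claim and (12) give
$$2r-(4\varepsilon n+d+1)\le\dim(U\cap F^{J'})\le r.$$
That is, $\lfloor n/(10d)\rfloor\le2n/(25d)+d+1$. This is false for large $n$. ∎

### A.4 All certificates

*Proof (of Theorem 2).* The contact set of $a$ depends only on $R$, the non-zero entries of $a$, and the corresponding $x_i$. By (O4), there is $K=K(p,\sigma)$ that bounds the size of every finite contact set of a certificate with fewer than $n_1$ non-zero entries. This bound does not depend on $n$ or $R$. Put $n_0=K(d+1)+1$. For $n\ge n_0$, exclude the following designs:

1. those not in general position;
2. those having a sub-design of at least $n_1$ points that is exceptional for Proposition 3;
3. those on which some $f_\nu\not\equiv0$ with at most $K$ atoms vanishes.

The first two sets are definable and null. For the third we count dimensions, as in Sontag (2002). Such a measure $\nu$ has at most $K(d+1)$ parameters, and the zero set of $f_\nu$ has dimension at most $p-1$. By (O1), the third set has dimension at most $K(d+1)+n(p-1)<np$. Let $\mathcal N$ be the closure of the union of the three sets. It is null by (O1).

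Let $X\notin\mathcal N$, and let $a$ be a certificate. Its contact set is finite by Theorem 3. If $a$ has fewer than $n_1$ non-zero entries, then $|E_a|\le K$, and (2) follows from the third exclusion. Otherwise (2) follows from Proposition 3, applied to the sub-design on which $a$ is non-zero. ∎
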